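# A Mean Value Proof of the Bias and Variance Bounds for Empirical Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

Empirical derivatives estimate the $q$th derivative of a regression function by repeatedly averaging symmetric difference quotients. The main theorem of De Brabanter et al. (2013) bounds their bias and variance at the interior points of an equispaced design, for specified weights and a regression function with $q+1$ continuous derivatives. Its proof carries a Taylor expansion through all $q$ levels of the construction. We prove the full theorem without any expansion. The expected empirical derivative equals the true $q$th derivative at a nearby point, and the bias bound follows in one line. The variance bound follows from the triangle inequality. Both bounds hold for finite samples with explicit constants. In the same setting, the argument also shows that the order of the variance is exact when the noise variance is positive, and that the $O$ in the bias bound can be replaced by $o$ for each fixed regression function.

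**Keywords:** nonparametric derivative estimation, empirical derivative, difference quotient, mean value theorem

## 1. Introduction

We first review earlier work and explain which part of it is simplified. We then fix the model and define the estimator.

### 1.1 Earlier Work And Objectives

Derivatives of a regression function locate its peaks and describe its growth and curvature. They cannot be read off from neighboring observations, since a difference quotient over a short interval is dominated by noise. Empirical derivatives reduce the noise by averaging quotients over many widths, and they reach higher orders by repeating this step. The construction appears in Charnigo et al. (2011) and De Brabanter et al. (2013). Theorem 4 of the latter paper gives the orders of the bias and variance for every $q$, and hence the $L_1$ and $L_2$ rates. As we recall, Charnigo et al. (2011) also give bounds of this type. We have not been able to consult their text, so our comparisons refer to the 2013 proof.

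Later work has mainly changed the estimator or the design. Wang and Lin (2015) obtained derivatives by weighted least squares regression on symmetric differences. Dai et al. (2016) minimized the variance over linear combinations of the observations, subject to constraints on the bias. Liu and De Brabanter (2020) treated first and second derivatives in random design. We know of no simpler proof of the theorem itself than the one in De Brabanter et al. (2013, Appendix D).

Most of that proof concerns the bias. A direct induction on the size of the bias fails, because each level divides the previous bound by a window width that tends to zero. The original proof therefore takes an entire expansion of the mean as its induction hypothesis, with a doubly indexed family of coefficients. At each level it expands every term again, cancels terms by parity, and estimates five groups of sums.

Our objective is to remove this computation. We use the induction hypothesis that *the mean at level $l$ is a value of the $l$th derivative*. Passing to the next level only moves the point at which the derivative is evaluated, so there is no remainder to amplify.

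The idea has classical antecedents. The induction is the familiar one showing that a $q$th finite difference, divided by the $q$th power of the step, is a value of the $q$th derivative. Cioranescu (1938) proved a related mean value formula for integrals against orthogonal polynomials; see Diekema and Koornwinder (2012, Section 3.1). Hicks and Liebrock (2000) and Liptaj (2019) view differentiation formulas as averages of the true derivative. Our contribution is to apply this principle to iterated empirical derivatives. For the variance we retain the level by level approach of De Brabanter et al. (2013), in a shorter and explicit form.

Section 2 states the mean value property. Section 3 states the main theorem and the resulting rates. Section 4 adds two refinements, and Section 5 concludes. The whole proof of the main theorem is in Appendices A and B and uses none of the cited results.

### 1.2 The Model And The Estimator

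Let $\mathcal X=[a,b]$ with $a<b$, let $\delta=(b-a)/(n-1)$, and put $x_i=a+(i-1)\delta$. We observe

$$Y_i=m(x_i)+e_i,\qquad i=1,\dots,n, \tag{1}$$

where the errors are uncorrelated, with mean zero and common variance $\sigma^2<\infty$. This includes the independent and identically distributed errors of the original theorem.

Fix $q\ge1$ and positive integers $k_1,\dots,k_q$. Write

$$K_l=k_1+\dots+k_l,\qquad h_l=K_l\delta,\qquad K_0=h_0=0,$$

and suppose that $n\ge 2K_q+1$. At each level $l$, let $w_{1,l},\dots,w_{k_l,l}$ be nonnegative weights with sum one. Starting from $Y_i^{(0)}=Y_i$, the empirical derivatives are

$$Y_i^{(l)}=\sum_{j=1}^{k_l}w_{j,l}\,\frac{Y_{i+j}^{(l-1)}-Y_{i-j}^{(l-1)}}{2j\delta},\qquad K_l+1\le i\le n-K_l, \tag{2}$$

for $l=1,\dots,q$. We call $i$ *interior* if $K_q+1\le i\le n-K_q$, and we write $\operatorname{bias}(Y_i^{(q)})=\mathbf E(Y_i^{(q)})-m^{(q)}(x_i)$.

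## 2. A Mean Value Property

In this section we run the recursion (2) on a function of a real variable. Working off the grid allows us to differentiate the intermediate results. For $f:\mathcal X\to\mathbb R$, put $T_0f=f$ and

$$T_lf(x)=\sum_{j=1}^{k_l}w_{j,l}\,\frac{T_{l-1}f(x+j\delta)-T_{l-1}f(x-j\delta)}{2j\delta},\qquad x\in[a+h_l,\,b-h_l]. \tag{3}$$

Taking expectations in (2) gives

$$\mathbf E(Y_i^{(l)})=T_lm(x_i). \tag{4}$$

Moreover, $T_lf$ is a finite linear combination of translates of $f$ with constant coefficients. For continuously differentiable $f$ we therefore have

$$(T_lf)'=T_l(f'). \tag{5}$$

**Proposition 1** *Let the weights at each level be nonnegative with sum one. Let $0\le l\le q$, and let $f$ have $l$ continuous derivatives on $\mathcal X$. For every $x\in[a+h_l,b-h_l]$ there is a point $\xi$ such that*

$$T_lf(x)=f^{(l)}(\xi)\qquad\text{and}\qquad|\xi-x|\le h_l.$$

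Proof: given in Appendix A. ■

## 3. Bias And Variance Of Empirical Derivatives

We now take the weights used by De Brabanter et al. (2013):

$$w_{j,1}=\frac{6j^2}{k_1(k_1+1)(2k_1+1)},\qquad w_{j,l}=\frac{2j}{k_l(k_l+1)}\quad(2\le l\le q). \tag{6}$$

They are positive and have sum one at each level.

**Theorem 2 (Main theorem)** *In the equispaced model (1), let $m$ have $q+1$ continuous derivatives on $\mathcal X$, and use the weights (6). For every interior $i$,*

$$|\operatorname{bias}(Y_i^{(q)})|\le h_q\,\sup_{x\in\mathcal X}|m^{(q+1)}(x)| \tag{7}$$

*and*

$$\mathbf{Var}(Y_i^{(q)})\le\frac{3\sigma^2}{k_1(k_1+1)(2k_1+1)\,\delta^2}\;\prod_{l=2}^q\frac{4}{(k_l+1)^2\delta^2}. \tag{8}$$

*In particular, suppose that $\lambda\in(0,1)$ and that $k_ln^{-\lambda}\to c_l\in(0,\infty)$ as $n\to\infty$ for $l=1,\dots,q$. Then, uniformly over interior $i$,*

$$\operatorname{bias}(Y_i^{(q)})=O(n^{\lambda-1})\qquad\text{and}\qquad\mathbf{Var}(Y_i^{(q)})=O\big(n^{2q-2\lambda(q+1/2)}\big). \tag{9}$$

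Proof: given in Appendix B. ■

Statement (9) is Theorem 4 of De Brabanter et al. (2013). It holds here at every index where (2) defines $Y_i^{(q)}$. (We read the sum $\sum_{l=1}^q k_q$ in their index range as $\sum_{l=1}^q k_l$, in agreement with the text preceding their theorem.)

The bounds (7) and (8) need no growth condition on the $k_l$. For $q=1$ and $k=k_1$ they give bias $O(k/n)$ and variance $O(n^2/k^3)$, which is Theorem 2 of that paper. When both quantities tend to zero, Chebyshev's inequality gives the pointwise consistency in its Theorem 3. Its Corollaries 5 and 6 are contained in the next statement. This follows from (9), because the mean squared error is the squared bias plus the variance, and its square root bounds the mean absolute error.

**Corollary 3** *Under all the assumptions of Theorem 2, including the growth condition, we have uniformly over interior $i$*

$$\mathbf E\big(Y_i^{(q)}-m^{(q)}(x_i)\big)^2=O\big(n^{2(\lambda-1)}+n^{2q-\lambda(2q+1)}\big)$$

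*and*

$$\mathbf E\big|Y_i^{(q)}-m^{(q)}(x_i)\big|=O\big(n^{\lambda-1}+n^{q-\lambda(q+1/2)}\big).$$

*Both tend to zero when $2q/(2q+1)<\lambda<1$.*

## 4. Accuracy Of The Bounds

Proposition 1 also tells us whether the orders in (9) can be improved. Nothing in this section is needed for Theorem 2.

**Proposition 4** *In the equispaced model (1), let the weights at each level be nonnegative with sum one. For every interior $i$,*

$$\mathbf{Var}(Y_i^{(q)})\ge\frac{(q!)^2\sigma^2}{(2K_q+1)\,h_q^{2q}}. \tag{10}$$

*If, in addition, $m$ has $q+1$ continuous derivatives on $\mathcal X$, then*

$$|\operatorname{bias}(Y_i^{(q)})|\le h_q\sup_{|t-x_i|\le h_q}\big|m^{(q+1)}(t)-m^{(q+1)}(x_i)\big|. \tag{11}$$

Proof: given in Appendix C. ■

Consider the setting of (9). If $\sigma>0$, the right side of (10) has order $n^{2q-\lambda(2q+1)}$. The variance order in (9) is therefore exact, and no other nonnegative weights with sum one can lower it.

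Since $m^{(q+1)}$ is uniformly continuous, (11) shows that the bias is $o(n^{\lambda-1})$ for each fixed $m$, uniformly over interior $i$. If $m^{(q+1)}$ is Lipschitz, the bias is $O(n^{2(\lambda-1)})$. Such a gain from symmetry is well known for other differentiation formulas; see Diekema and Koornwinder (2012, Section 3.8).

## 5. Conclusion

We proved the bias and variance theorem for empirical derivatives of every order from two facts about a single level of the recursion. Level $l$ moves the point at which the derivative is evaluated by at most $k_l\delta$. For $l\ge2$ and the weights (6), it multiplies the standard deviation by at most $2/((k_l+1)\delta)$. Adding the displacements bounds the bias, and multiplying the factors bounds the variance. Like the original theorem, these results concern interior points of an equispaced design. They do not address boundary corrections or the subsequent smoothing of the empirical derivatives.

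## Appendix A. Proof Of Proposition 1

We use induction on $l$, for all $f$ and $x$ at once. For $l=0$, take $\xi=x$.

Let $l\ge1$, $g=T_{l-1}f$ and $J=[x-k_l\delta,\,x+k_l\delta]$. Then $J\subseteq[a+h_{l-1},b-h_{l-1}]$, and $g$ is continuously differentiable on $J$. By the mean value theorem, each difference quotient in (3) belongs to $g'(J)$. This set is an interval because $g'$ is continuous, so it also contains the weighted average $T_lf(x)$ of the quotients. Hence, for some $\eta\in J$,

$$T_lf(x)=g'(\eta)=T_{l-1}(f')(\eta)=f^{(l)}(\xi).$$

The second equality is (5). The third is the induction hypothesis applied to $f'$ at $\eta$, which provides $\xi$ with $|\xi-\eta|\le h_{l-1}$. Finally, $|\xi-x|\le h_{l-1}+k_l\delta=h_l$.

## Appendix B. Proof Of Theorem 2

*Bias.* By (4) and Proposition 1, the bias equals $m^{(q)}(\xi)-m^{(q)}(x_i)$ for some $\xi$ with $|\xi-x_i|\le h_q$. The mean value theorem gives (7).

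*Variance.* Let $s_l$ be the largest standard deviation of $Y_i^{(l)}$ over $K_l+1\le i\le n-K_l$. Put $N=k_1(k_1+1)(2k_1+1)$. Substituting (6) into (2) gives

$$Y_i^{(1)}=\frac{3}{N\delta}\sum_{j=-k_1}^{k_1}j\,Y_{i+j},\qquad Y_i^{(l)}=\frac{1}{k_l(k_l+1)\delta}\sum_{j=1}^{k_l}\big(Y_{i+j}^{(l-1)}-Y_{i-j}^{(l-1)}\big)\quad(l\ge2).$$

In the first sum the observations are uncorrelated, and $\sum_{|j|\le k_1}j^2=N/3$. The second sum involves $2k_l$ variables, each with standard deviation at most $s_{l-1}$. Whatever their correlations, the triangle inequality in $L_2$ bounds the standard deviation of that sum by $2k_ls_{l-1}$. Thus

$$s_1^2=\frac{3\sigma^2}{N\delta^2},\qquad s_l\le\frac{2}{(k_l+1)\delta}\,s_{l-1}\quad(l\ge2),$$

and iterating gives (8).

*Rates.* Under the growth condition, each $k_l$ has exact order $n^\lambda$, while $\delta$ has exact order $n^{-1}$. The right side of (7) is therefore $O(n^{\lambda-1})$, and the right side of (8) is

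$$O\big(n^{2-3\lambda}\,n^{(q-1)(2-2\lambda)}\big)=O\big(n^{2q-2\lambda(q+1/2)}\big).$$

Neither bound depends on $i$, which proves (9).

## Appendix C. Proof Of Proposition 4

Since (2) and (3) are the same recursion, there are constants $\alpha_r$ such that

$$Y_i^{(q)}=\sum_{|r|\le K_q}\alpha_rY_{i+r}\qquad\text{and}\qquad T_qf(x_i)=\sum_{|r|\le K_q}\alpha_rf(x_i+r\delta)\quad\text{for all }f.$$

Proposition 1 with $f(x)=(x-x_i)^q$ gives $\sum_r\alpha_r(r\delta)^q=q!$. By the Cauchy–Schwarz inequality,

$$(q!)^2\le(2K_q+1)\,h_q^{2q}\sum_r\alpha_r^2.$$

Since $\mathbf{Var}(Y_i^{(q)})=\sigma^2\sum_r\alpha_r^2$, this proves (10).

For (11), consider $p(x)=(x-x_i)^{q+1}/(q+1)!$ on the whole real line. Each step of (3) turns a function that is even about $x_i$ into one that is odd about $x_i$, and an odd one into an even one. Hence $T_qp$ is odd about $x_i$, and $T_qp(x_i)=0$. Applying (4) and Proposition 1 with $f=m-m^{(q+1)}(x_i)\,p$ gives

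$$\mathbf E(Y_i^{(q)})=T_qf(x_i)=m^{(q)}(\xi)-m^{(q+1)}(x_i)(\xi-x_i)$$

for some $\xi$ with $|\xi-x_i|\le h_q$. Therefore

$$\operatorname{bias}(Y_i^{(q)})=\int_{x_i}^{\xi}\big(m^{(q+1)}(t)-m^{(q+1)}(x_i)\big)\,dt,$$

and (11) follows.
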